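# The Price of Curvature Is an Iterated Logarithm: A Density-Aware Mechanism for Private Fréchet Means over Nonpositively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy (DP) mechanisms for manifold data reach Euclidean error rates only when the sample is large compared with the curvature. For data of diameter $R$ and sectional curvature in $[-\kappa,0]$, pure and Gaussian DP need a sample size polynomial in $R\sqrt\kappa$. Density-aware mechanisms have been proposed as a way to remove this dependence. We determine how much of it can be removed under $(\varepsilon,\delta)$-DP. On every complete manifold with these curvature bounds and injectivity radius at least $4R$, including Hadamard manifolds, we construct a mechanism for the Fréchet mean whose error depends on curvature only through $(\log^*(R\sqrt\kappa))^2$. In fixed dimension it has the optimal order $R/(N\varepsilon)$ up to logarithmic factors. It adapts to the concentration of the data and needs no public bounding ball. We also prove that curvature cannot be removed entirely: on closed hyperbolic surfaces every mechanism needs $\Omega(\log^*(R\sqrt\kappa))$ records. Mechanisms that only perturb the mean need $\Omega(R\sqrt\kappa)$ records there.

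## I. Introduction

Covariance descriptors, diffusion tensors and embeddings of hierarchies are commonly modeled as points on a manifold of nonpositive curvature. Their standard summary is the Fréchet mean. Negative curvature does not make this summary less stable. If $N$ records have diameter at most $R$, replacing one moves the mean by $O(R/N)$, as in Euclidean space.

Differential privacy [2] was brought to this setting by Reimherr et al. [3], and several mechanisms have followed [4]–[8]. For these, curvature does matter, because volume grows exponentially. A ball of radius $R$ in the hyperbolic plane of curvature $-\kappa$ contains $\exp(\Omega(R\sqrt\kappa))$ points at mutual distance at least $R/2$. By the packing argument [9], [10], error $R/10$ at a constant budget requires $\Omega(R\sqrt\kappa)$ records under pure DP. It requires $\Omega((R\sqrt\kappa)^{1/2})$ records under Gaussian or concentrated DP.

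He et al. [1] propose to let the data shape the geometry in which noise is added. Their Conformal-DP mechanism fits a conformal metric to a private density estimate and samples with respect to the new volume measure. Their aim is an error bound governed by the data distribution and independent of global curvature. The packing argument limits this aim under the pure DP that they use, and under the Gaussian extension that they suggest. It leaves approximate DP open.

This paper therefore asks: *if a mechanism may adapt to the data in any way, how much must the accuracy of a private Fréchet mean still depend on curvature?* The answer is an iterated logarithm. Our contributions are as follows.

- **An upper bound without symmetry assumptions.** We give an $(\varepsilon,\delta)$-DP mechanism with error
$$O_d\!\left(\frac{R}{N\varepsilon}\,\ell\Big(\ell\ln N+\ln\frac1\delta\Big)\right),\qquad \ell=\log^*\big(2\max\{N,R\sqrt\kappa\}\big).$$
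At finer resolutions, $R$ is replaced by the average distance of the outermost records from the mean (Theorem V.1).
- **A lower bound of the same type.** On closed hyperbolic surfaces, $\Omega(\log^*(R\sqrt\kappa))$ records are necessary. Hence no curvature-independent guarantee holds for this class of manifolds (Theorem V.2(a)).
- **A separation.** On the same surfaces, a mechanism that sees the data only through their mean needs $\Omega(R\sqrt\kappa)$ records, even under approximate DP (Theorem V.2(b)). Adaptation to the data is thus necessary for our bound.

Section II gives the background. Section III builds a data-dependent reference measure, and Section IV samples from it privately. Section V states the guarantees, and Section VI summarizes the algorithm. Proofs are in the Appendix.

## II. Related Work and Background

**Differential Privacy over Manifolds.** Datasets $D,D'\in\mathcal M^N$ are adjacent if they differ in one record. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in U]\le e^\varepsilon\Pr[\mathcal A(D')\in U]+\delta$ for all adjacent $D,D'$ and all events $U$.

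The Laplace [3], Gaussian [5], [8], exponential-wrapped [6] and diffusion [7] mechanisms are *output perturbations*: they apply a fixed Markov kernel to the mean. The K-norm gradient mechanism [4] and Conformal-DP [1] use more of the data and satisfy pure DP. Approximate DP is known to remove public bounds on location for Euclidean means [11] and Gaussian covariances [12], using the linear structure of those problems.

**The Interior Point Problem.** This problem asks for a number between the minimum and maximum of $N$ elements of $\{0,\dots,H\}$. For fixed $\varepsilon<1/4$ and $\delta\le1/(50N^2)$, Bun et al. [13, Theorem 3.2] prove that success probability $3/4$ on all inputs requires $N=\Omega(\log^*H)$. Here $\log^*x$ is the number of binary logarithms needed to bring $x$ down to at most $1$. Upper bounds polynomial in $\log^*H$ appear in [14], [15]. Extensions to $\mathbb R^d$ [16], [17] fix one linear coordinate at a time, which is not possible on a general manifold.

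**Setting.** Let $\rho$ denote geodesic distance and $B(x,r)$ the closed ball.

**Assumption 1.** $\mathcal M$ is a complete connected $d$-dimensional Riemannian manifold with sectional curvature in $[-\kappa,0]$ and $\operatorname{inj}(\mathcal M)\ge4R$.

The universal cover of $\mathcal M$ is a Hadamard manifold, and balls of radius $2R$ lift to it isometrically. A dataset $D$ of diameter at most $R$ therefore has a unique Fréchet mean $\eta(D)$, the projection of the mean of its lift. The bound $R$ is public, but the location of the data is not.

We fix a resolution $0<r_0\le\min\{R,\kappa^{-1/2}\}$ and put $\ell=\log^*(2R/r_0)$. Let $\mathcal N$ denote a maximal $r_0$-separated subset of $\mathcal M$, and also its preimage in the cover. By volume comparison, a ball of radius $4r_0$ in the cover contains at most $C$ points of $\mathcal N$. Throughout, $C$ denotes a constant that depends only on $d$ and may change from line to line.

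**Weighted Means.** Until the end of Section III we work in the universal cover. There $\log_x$ is $1$-Lipschitz, $\rho(a,\cdot)$ is convex, and $\frac12\rho(a,\cdot)^2$ is $1$-strongly convex with gradient $-\log_xa$ [18]. Hence the mean $\eta_c$ of points $a_i$ with convex weights $c_i$ satisfies
$$\rho(x,\eta_c)\le\Big|\sum\nolimits_i c_i\log_xa_i\Big|\qquad\text{for every }x.\tag{1}$$

**Probes and Populations.** A *probe* with center $a$ and width $s\ge r_0$ is the function $f_{a,s}=(s^2+\rho(a,\cdot)^2)^{1/2}$. It is smooth, convex, proper and $1$-Lipschitz, with gradient $-\log_xa/f_{a,s}(x)$ at $x$. A *population* $P$ is a finitely supported probability measure on probes. A *batch* $X=(f_1,\dots,f_m)$ is identified with its empirical distribution, so Table I applies to batches too.

**Table I. Notation for a population $P$.**

| Symbol | Meaning |
|---|---|
| $F_P$ | The convex function $\mathbb E_Pf$ |
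| $Z_P(\theta)$ | The set $\{x:\lvert\nabla F_P(x)\rvert\le\theta\}$ |
| $\lvert e\rvert_{P,x}$ | The seminorm $\mathbb E_P\lvert\langle\nabla f(x),e\rangle\rvert$ on the tangent space at $x$ |
| $\rho_P(x,y)$ | The pseudometric $\mathbb E_P\lvert f(x)-f(y)\rvert$ |
| $\operatorname{size}(P)$ | The maximum of the widths and the diameter of the set of centers |

A convex function lies above its linearization, so
$$\mathbb E_P\big|f(y)-f(x)-\langle\nabla f(x),\log_xy\rangle\big|=F_P(y)-F_P(x)-\langle\nabla F_P(x),\log_xy\rangle.\tag{2}$$
Thus the probes are almost affine along any geodesic on which $F_P$ has small slope.

**Lemma II.1.** *Let $P$ be a population, $z$ a point, and $X\sim P^m$.*

(a) *If all centers lie in $B(z,s)$ and all widths are at most $s$, then $Z_P(1/2)\subset B(z,5s)$.*

(b) *For any fixed function $\varphi$ from probes to $[-1,1]$,*
$$\mathbb E\big|(\mathbb E_X-\mathbb E_P)[\varphi(f)\nabla f(z)]\big|\le m^{-1/2},\qquad \mathbb E\sup_{|e|\le1}\big||e|_{X,z}-|e|_{P,z}\big|\le4m^{-1/2}.$$

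(c) *Let $g_f=\psi(f)(f-f(z))$ for a fixed function $\psi$ with values in $[0,2]$, and let $B=B(z,r)$. Then $\mathbb E|\min_B\mathbb E_Xg_f-\min_B\mathbb E_Pg_f|\le9rm^{-1/2}$.*

These estimates are standard; see Appendix A.

## III. A Density-Aware Reference Measure

We seek a measure on $\mathcal N$, computed from the data, with two properties. Its total mass should be small. A fixed probability measure near the mean should also remain below it after any few records are deleted.

We construct this measure by repeatedly zooming in on the set where $F_P$ has small gradient. A zoom may skip any number of scales, and its new scale is found by solving an interior point problem. At that scale we find a new direction of one of two kinds.

- The probes do not vary along it. We then add probes that do.
- The probes vary affinely along it. We then spread the measure over one more dimension.

The dimension $d$ bounds the number of zooms, whatever the curvature. Counting almost orthogonal directions in this way is inspired by strainers in metric geometry [19].

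### A. Selecting a Scale

The following lemma is a deterministic form of the heavy-path recursion of Kaplan et al. [14].

**Lemma III.1 (Scale lists).** *There are an integer $2\le t_0=O(\log^*(H+2))$ and an inclusion-preserving map $\mathcal L$ on subsets of $\{0,\dots,H\}$, with $|\mathcal L(S)|\le(3|S|)^{t_0}$, such that the following holds. For every probability measure $\nu$ on $\{0,\dots,H\}$ there is a $j$ with $\nu[0,j]\ge1/4$ and $\nu[j,H]\ge1/4$ that belongs to $\mathcal L(S)$ whenever $\nu(S)\ge1-1/(4t_0)$.*

The proof is in Appendix B. We use $H=\lceil\log_2(20\cdot120^dR/r_0)\rceil$, so that $t_0\le C\ell$.

### B. Rank of a Population

Say that $P$ has *rank $J$* if, at every $x\in Z_P(\theta_J)$, the inequality $|e|_{P,x}\ge\lambda_J|e|$ holds on some $J$-dimensional tangent subspace. We set $\theta_0=1/2$ and $\lambda_0=1$, and the next lemma supplies the other constants. Every population has rank $0$. None has rank $d+1$, because $F_P$ attains its minimum.

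**Lemma III.2 (Rank increment).** *There are positive constants $\theta_J,\lambda_J$ $(1\le J\le d+1)$, $\xi\le1/2$ and $m_0$, depending only on $d$, with the following property. Let $P$ have rank $J\le d$. Fix a point $z$, a scale $r\ge r_0$ and $m\ge m_0$. Let $(X,a,a')$ be a random triple with finitely many values. Suppose the law of $X$ is at most $10P^m$ and, always,*
$$z\in Z_X(\xi),\qquad a,a'\in B(z,3r),\qquad\rho(a,a')=r/2,\qquad\rho_X(a,z),\ \rho_X(a',z)\le2\xi r.$$
*Let $P'$ be the average of the laws of $f_{a,r}$ and $f_{a',r}$. Then $P^+=(P+P')/2$ has rank $J+1$, and*
$$Z_{P^+}(\theta_{J+1})\subset Z_P(\theta_J)\cap B(z,15r).$$

The proof is in Appendix C.

### C. Instances and Targets

**Parameters.** Put
$$\Lambda=\frac{8d}\xi,\qquad\zeta=\frac{\xi}{30d},\qquad\alpha_0=1,\qquad\alpha_{k+1}=\frac{\zeta\alpha_k}{4(d+1)18^d}.$$
Choose $\tau_d\ge\tau_{d-1}\ge\dots\ge\tau_0>0$ in this order, each sufficiently small in terms of the constants before it. In particular, $\sigma_k=2\sqrt{\tau_k}$ should satisfy $2\sigma_k\le\min\{\xi,\theta_0,\dots,\theta_d\}$. Finally, let $m=\max\{m_0,\lceil\tau_0^{-2}\rceil\}$.

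The smallness conditions on $\tau_k$ use $m$ only through $m^{-1/2}\le\tau_k$, so this order is not circular. All the parameters depend only on $d$.

**Definition III.3.** Let $0\le J,k\le d$. An *instance of type $(J,k)$* is a triple $(P,z_0,s)$ with $s\ge r_0$ that satisfies two conditions.

1. $P$ has rank $J$, $\operatorname{size}(P)\le2\cdot120^JR$, and $z_0\in Z_P(\tau_k)$.
2. There are points $w_1,\dots,w_k\in B(z_0,s)$ with $F_P(w_i)\le F_P(z_0)+\tau_ks$, and functions $\varphi_1,\dots,\varphi_k$ from probes to $[-1,1]$, such that the map $G=(\mathbb E_P[\varphi_j(f)f])_{j\le k}$ satisfies
$$\big|\det\big(G(w_1)-G(z_0),\dots,G(w_k)-G(z_0)\big)\big|\ge\alpha_ks^k.$$

The second condition is empty for $k=0$. We give $\mathbb R^k$ the maximum norm, so $G$ is $1$-Lipschitz.

**Lemma III.4 (Targets).** *Every instance of type $(J,k)$ has a nonempty finite set $\Gamma\subset Z_P(\sigma_k)\cap B(z_0,2s)$ such that any ball of radius $3u$, with $u\ge r_0$, contains at most $C_1(u/s)^k|\Gamma|$ of its points. The constant $C_1$ depends only on $d$.*

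The proof is in Appendix D. We call the points of $\Gamma$ *targets*.

### D. Thickness and Anchors

Fix $k$. For a batch $X$ let $A_X=Z_X(2\sigma_k)$, a nonempty compact set. Let $T$ range over the $k\times m$ matrices with entries in $\frac1{2d}\mathbb Z\cap[-1,1]$, and put $\pi_{X,T}=\frac1mT(f_1,\dots,f_m)^\top$. Then $|\pi_{X,T}(x)-\pi_{X,T}(y)|\le\rho_X(x,y)$.

The *thickness* is the scale below which these $k$ coordinates stop determining a point of $A_X$:
$$b_{X,T}(x)=\max\Big\{r_0,\ \max_{y\in A_X}\big[\rho(x,y)-\Lambda|\pi_{X,T}(x)-\pi_{X,T}(y)|\big]\Big\},\qquad b_X=\min_Tb_{X,T}.$$
These functions are $(1+\Lambda)$-Lipschitz, and
$$\rho(x,y)\le b_{X,T}(x)+\Lambda|\pi_{X,T}(x)-\pi_{X,T}(y)|\qquad(y\in A_X).\tag{3}$$

**Lemma III.5 (Anchors).** *For all $X,T,y$ and $s\ge r_0$, there is a finite list of pairs $(y_i,u_i)$ with $r_0\le u_i\le s$ and $\sum_i(u_i/s)^k\le C$ that has the following property. Every $z\in A_X\cap B(y,3s)$ with $b_{X,T}(z)\le s$ satisfies $\rho(z,y_i)\le2u_i$ and $u_i\le b_{X,T}(z)$ for some $i$.*

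This Whitney-type covering is proved in Appendix E.

Call a batch $X$ *good* at a target $z$ if
$$|\nabla F_X(z)-\nabla F_P(z)|\le\sigma_k\quad\text{and}\quad\big||e|_{X,z}-|e|_{P,z}\big|\le\sigma_k|e|\ \text{ for all }e.$$
In that case $z\in A_X$. By Lemma II.1(b) and Markov's inequality, $X\sim P^m$ is good with probability at least $1-5\tau_k/\sigma_k\ge4/5$.

**Lemma III.6 (Dichotomy).** *Let $z$ be a target of an instance $(P,z_0,s)$ of type $(J,k)$, and let $r\ge2r_0$. Suppose that, with probability at least $1/5$, the batch $X\sim P^m$ is good and $b_X(z)>r/2$. Then one of the following holds.*

(i) *With probability at least $1/10$, $X$ is good and some point $x$ has $\rho(x,z)=r/2$ and $\rho_X(x,z)\le\xi r$.*

(ii) *$k<d$, and $(P,z,3\min\{r,s\})$ is an instance of type $(J,k+1)$.*

The proof is in Appendix F.

### E. Construction of the Measure

We first fix the points from which new probes will be made. Given batches $X,X'$ and a scale $r$, the *cell* of a point $x$ is the vector of integers $\lfloor\Lambda f(x)/r\rfloor$, where $f$ runs over the $2m$ probes of $X$ and $X'$. For each $k,X,X',r$ and each cell, choose once and for all a pair $(a,a')$, if one exists, such that
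$$a\in A_{X'}\text{ has that cell},\qquad\rho(a,a')=r/2,\qquad\rho_X(a,a')\le\xi r.\tag{4}$$
We also fix the lists of Lemma III.5. Deck transformations act freely on the inputs of these choices, so we make all choices equivariantly.

For a finite set $S$ of probes, a point $y$ and a scale $s\ge r_0$, we define a measure $\mu_{J,k}(S,y,s)$ on $\mathcal N$. The definition is by downward lexicographic induction on $(J,k)$.

1. **Anchors.** Take the pair $(y,s)$, together with the lists of Lemma III.5 for all $X\in S^m$ and all $T$. Give each anchor $(y',u)$ the weight $C_1(u/s)^k$.
2. **Scales.** For each anchor, let $S'$ be the set of $j\in\{0,\dots,H\}$ such that $2^jr_0$ is within a factor $8+6\Lambda$ of $\max\{u,b_X(y')\}$ for some $X\in S^m$. Consider every scale $r=2^jr_0$ with $j\in\mathcal L(S')$.
3. **New probes.** For each anchor and scale, form $S^+$ by adding to $S$ the probes $f_{a,r}$ and $f_{a',r}$ from (4). Here $X,X'$ range over $S^m$, and the cell ranges over the cells of points in $B(y',3r)$.
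4. **Recursion.** Sum the following three measures over all anchors and scales, with the anchor weights:
   - the counting measure on $\mathcal N\cap B(y',4r_0)$;
   - $\mu_{J,k+1}(S,y',3\min\{r,s\})$, if $k<d$;
   - $\mu_{J+1,0}(S^+,y',18r)$, if $J<d$.

**Theorem III.7 (Stable reference measure).** *For each type $(J,k)$ there are $t\le C\ell$ and $\gamma\in[1/(C\ell),1)$ with the following properties.*

(a) *$\mu_{J,k}(S,y,s)$ is nondecreasing in $S$ and has total mass at most $(|S|+2)^t$.*

(b) *For every instance $(P,z_0,s)$ of type $(J,k)$ there is a probability measure $Q$ on $\mathcal N$, supported within distance $r_0$ of $Z_P(\theta_J)$, such that*
$$\mu_{J,k}(S,y,s)\ge Q\qquad\text{whenever }P(S)\ge1-\gamma\text{ and }\rho(y,z_0)\le s.$$

The proof is in Appendix G. The essential point is that $Q$ does not depend on $S$ or $y$.

## IV. Differentially Private Fréchet Mean Release

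### A. Sampling Rule

We use a variant of the exponential mechanism [20] that follows the idea of the choosing mechanism [21].

**Lemma IV.1.** *Let $\varepsilon\le1$. Let $q_D$ be bounded, measurable, integer-valued scores on a measure space, with $|q_D-q_{D'}|\le1$ for adjacent datasets. Suppose $\{q_D\ge1\}$ always has measure at most $L$. Sample in proportion to the density $e^{\varepsilon q_D/2}\mathbf 1[q_D\ge1]$, together with an extra atom $\bot$ of mass $5L/\delta$. This rule is $(\varepsilon,\delta)$-DP. If the set where $q_D\ge\frac2\varepsilon\ln\frac{5L}{\delta\beta}$ has measure at least $1$, then $\bot$ has probability at most $\beta$.*

The proof is in Appendix H.

### B. From Records to the Reference Measure

Let $D=(x_1,\dots,x_N)\in\mathcal M^N$ with $N\ge2$, and let $i\in I\subset\{1,\dots,N\}$. Lift $x_i$ to a point $\tilde x_i$. Lift each record of $I$ within distance $R$ of $x_i$ into $B(\tilde x_i,R)$.

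Let $S_{I,i}$ consist of the probes of width $r_0$ centered at the weighted means of at most $d+1$ of these lifts, with weights in $N^{-2}\mathbb Z$. Then $|S_{I,i}|\le N^{4(d+1)}$. Define $\mu_{D,I}$ as the projection to $\mathcal M$ of
$$\sum_{i\in I}\mu_{0,0}(S_{I,i},\tilde x_i,6R).$$
By equivariance, the choice of lifts does not matter. This measure depends only on the records in $I$, is nondecreasing in $I$, and vanishes for $I=\emptyset$.

With $t,\gamma$ from Theorem III.7 for type $(0,0)$, its mass is at most $L=N(N^{4(d+1)}+2)^t$. We set
$$q_0=\Big\lceil\frac2\varepsilon\ln\frac{5L}{\delta\beta}\Big\rceil,\qquad n=\lceil q_0/\gamma\rceil,\qquad K=2(d+1)n.\tag{5}$$

### C. Privacy Calibration

Equip $\mathcal N\times(0,\infty)$ with the product of counting measure and Lebesgue measure. The *stability score*
$$p_D(z,w)=\min\{N-|I|:\mu_{D,I}(z)<w\}$$
counts the deletions needed to push the mass at $z$ below $w$.

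A second score enforces accuracy, in the manner of inverse sensitivity [22]. For $0\le h\le R$, let $v_D(z,h)$ be the least number of records that must be replaced to obtain a dataset $E$ with
$$\operatorname{diam}E\le h,\qquad\rho(z,\eta(E))\le15Kh/N+6r_0.\tag{6}$$
Let $u_D(h)$ be the least number of deletions that leave diameter strictly less than $h$, with $u_D(0)=N$. Put
$$a_D(z)=\min_{0\le h\le R}\max\{v_D(z,h),\,2K-u_D(h)\},\qquad q_D(z,w)=\min\{p_D(z,w),\,K+q_0-a_D(z)\}.$$
The mechanism $\mathcal A$ applies Lemma IV.1 to $q_D$ and releases $z$ or $\bot$.

## V. Theoretical Guarantees of Privacy and Utility

### A. Upper Bound

Let $\Delta_K(D)$ be $1/N$ times the sum of the $K$ largest distances $\rho(x_i,\eta(D))$.

**Theorem V.1 (Privacy and utility).** *Under Assumption 1, let $0<\varepsilon\le1$ and $0<\delta,\beta\le1/2$. The mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP on $\mathcal M^N$, and*
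$$K\le\frac{C\ell}{\varepsilon}\Big(\ell\ln N+\ln\frac1{\delta\beta}\Big).$$
*If $N\ge4K$ and $\operatorname{diam}D\le R$, then $\mathcal A(D)=\bot$ with probability at most $\beta$. Every other output $z$ satisfies*
$$\rho(z,\eta(D))\le72\,\Delta_K(D)+6r_0.$$

The proof is in Appendix I.

*Remark.* We always have $\Delta_K(D)\le KR/N$. Taking $r_0=\min\{R/N,\kappa^{-1/2}\}$ gives the bound in the Introduction. For small $\delta$, the order $R/(N\varepsilon)$ is already necessary on the real line.

The error also adapts to heterogeneous data. If all but $j$ records lie within distance $h$ of the mean, then $\Delta_K(D)\le(Kh+jR)/N$. The mechanism need not know $h$ or $j$, and decreasing $r_0$ affects only the iterated logarithm.

### B. Lower Bounds

**Theorem V.2.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $\kappa>0$ and $A\ge R>0$, some closed manifold satisfying Assumption 1 has the following property. Suppose an $(\varepsilon,\delta)$-DP mechanism has error at most $A$ with probability at least $0.9$ on every dataset of $N$ records with diameter at most $R$.*

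(a) *If $\varepsilon\le1/5$ and $\delta\le1/(50N^2)$, then $N\ge c\log^*(R\sqrt\kappa)$.*

(b) *If the mechanism is an output perturbation, $\varepsilon\le1$ and $\delta\le1/2$, then $N\ge cR\sqrt\kappa$.*

The proof is in Appendix J.

**Corollary V.3 (The price of curvature).** *Let $d\ge2$ and $x\ge16$. Let $N^*(x)$ be the least $N$ for which every manifold satisfying Assumption 1 with $R\sqrt\kappa\le x$ admits a $(1/5,1/(50N^2))$-DP mechanism with error at most $R$, with probability at least $0.9$, on all datasets of diameter at most $R$. Then*
$$c\log^*x\le N^*(x)\le C(\log^*x)^2\ln(\log^*x).$$

*Proof.* The lower bound is Theorem V.2(a). For the upper bound, apply Theorem V.1 with $r_0=R/x$, $\beta=1/10$ and $N\ge144K$. ∎

## VI. Algorithm Design

**Table II. Summary of the mechanism.**

| Theoretical basis | Step | Role |
|---|---|---|
| Section IV-B | Form probes from small groups of records | Places many disjointly generated centers near the mean |
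| Theorem III.7 | Build the measures $\mu_{D,I}$ | Keeps unit mass stable while $\ln L\le C\ell\ln N$ |
| Section IV-C | Compute $q_D$ | Combines stability and accuracy with sensitivity one |
| Lemma IV.1 | Sample once | Uses the whole privacy budget |

Unlike the conformal metric of [1], the reference measure is never published, so the budget is not split between stages.

**Complexity.** The recursion has depth at most $(d+1)^2$. However, the scores optimize over subsets and modifications of the data, and the constants in our proof grow much faster than polynomially in $d$. Our results concern sample complexity. We claim no efficient implementation and report no experiments.

## VII. Conclusion

In fixed dimension, adapting to the data reduces the cost of nonpositive curvature from a power of $R\sqrt\kappa$ to a power of $\log^*(R\sqrt\kappa)$. An iterated logarithm must remain.

This paper does not close the gap between the first and second powers of $\log^*$. It also does not give polynomial dependence on $d$ or treat positive curvature. The upper bound covers Hadamard manifolds, but our lower bounds use manifolds that are not simply connected and data whose location is unknown.

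## References

[1] P. He, L. Tang, M. A. Rahimian, and J. Joshi, "Conformal-DP: A density-aware mechanism for differential privacy over Riemannian manifolds via conformal transformation," arXiv:2504.20941, 2025.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] M. Reimherr, K. Bharath, and C. Soto, "Differential privacy over Riemannian manifolds," *NeurIPS*, 2021.

[4] C. Soto, K. Bharath, M. Reimherr, and A. Slavković, "Shape and structure preserving differential privacy," *NeurIPS*, 2022.

[5] Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong, and B. Jiang, "Gaussian differential privacy on Riemannian manifolds," *NeurIPS*, 2023.

[6] Y. Jiang, X. Chang, L. Ding, L. Kong, and B. Jiang, "Exponential-wrapped mechanisms: Differential privacy on Hadamard manifolds made practical," *ICLR*, 2026.

[7] X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu, "Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms," arXiv:2604.20761, 2026.

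[8] Y. Jiang, X. Chang, and Q. Hu, "Differentially private inference framework for Riemannian manifold data," arXiv:2605.14762, 2026.

[9] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[10] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[11] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer, "FriendlyCore: Practical differentially private aggregation," *ICML*, 2022.

[12] H. Ashtiani and C. Liaw, "Private and polynomial time algorithms for learning Gaussians and beyond," *COLT*, 2022.

[13] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, "Differentially private release and learning of threshold functions," *FOCS*, 2015; arXiv:1504.07553.

[14] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, and U. Stemmer, "Privately learning thresholds: Closing the exponential gap," *COLT*, 2020.

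[15] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Õptimal differentially private learning of thresholds and quasi-concave optimization," *STOC*, 2023.

[16] A. Beimel, S. Moran, K. Nissim, and U. Stemmer, "Private center points and learning of halfspaces," *COLT*, 2019.

[17] K. Nissim, E. Tsfadia, and C. Yan, "Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems," arXiv:2504.19001, 2025.

[18] H. Karcher, "Riemannian center of mass and mollifier smoothing," *Comm. Pure Appl. Math.*, vol. 30, 1977.

[19] A. Lytchak and K. Nagano, "Geodesically complete spaces with an upper curvature bound," *Geom. Funct. Anal.*, vol. 29, 2019.

[20] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[21] A. Beimel, K. Nissim, and U. Stemmer, "Private learning and sanitization: Pure vs. approximate differential privacy," *RANDOM*, 2013.

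[22] H. Asi and J. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," *NeurIPS*, 2020.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[24] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *JMLR*, vol. 11, 2010.

## Appendix

### A. Proof for Lemma II.1

(a) For $x\in Z_P(1/2)$, convexity gives
$$\rho(x,z)-s\le F_P(x)\le F_P(z)+\tfrac12\rho(x,z)\le\sqrt2s+\tfrac12\rho(x,z).$$
Hence $\rho(x,z)\le5s$.

(b) The first bound is the variance bound for an average of independent vectors of norm at most $1$. Symmetrization and contraction [23] bound the second expectation by $4\,\mathbb E|m^{-1}\sum_i\pm\nabla f_i(z)|\le4m^{-1/2}$, where the signs are independent and uniform.

(c) We use the stability argument of [24]. Write $\hat g=\mathbb E_Xg_f$ and $\bar g=\mathbb E_Pg_f$. Replacing one probe changes $\min_B\hat g$ by at most $4r/m$. By the Efron–Stein inequality, its standard deviation is at most $4r/\sqrt m$. Clearly $\mathbb E\min_B\hat g\le\min_B\bar g$.

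For the other direction, let $\hat w$ minimize $\hat g+\rho(z,\cdot)^2/(r\sqrt m)$ on $B$. Replacing one probe changes this objective by a $(4/m)$-Lipschitz function. By strong convexity, $\hat w$ then moves by at most $2r/\sqrt m$. Exchanging a sampled probe with a fresh one gives $\mathbb E[\bar g(\hat w)-\hat g(\hat w)]\le4r/\sqrt m$. Thus $\min_B\bar g\le\mathbb E\min_B\hat g+5r/\sqrt m$. ∎

### B. Proof for Lemma III.1

We construct $t_0=t_0(H)$ and $\mathcal L$ by induction on $H$, with the following property. If $\gamma>0$ and a measure $\nu$ has total mass greater than $2t_0\gamma$, then some $j$ between the extreme points of its support belongs to $\mathcal L(S)$ whenever $\nu(S^c)\le\gamma$.

For $H\le3$, take $t_0=2$ and $\mathcal L(S)=S$. Some atom has mass greater than $\gamma$, and it serves as $j$.

For $H\ge4$, place the integers in order at the leaves of a binary tree of height $H'=\lceil\log_2(H+1)\rceil<H$. Let $\mathcal L'$ be the map for $H'$, and put $t_0(H)=t_0(H')+1$. For $x_0\in S$, let $S_{x_0}$ be the set of heights of the lowest common ancestors of $x_0$ with the elements of $S$.

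Let $\mathcal L(S)$ consist of $S$ and the two end leaves below the ancestor of $x_0$ at height $j'-1$, for all $x_0\in S$ and all positive $j'\in\mathcal L'(S_{x_0})$. Leaves beyond $H$ are discarded. Monotonicity and the size bound follow by induction.

Given $\nu$, descend from the root, always entering a heavier child. If the final leaf has mass greater than $\gamma$, it serves as $j$. Otherwise the lowest node $v$ on the path with mass greater than $\gamma$ has mass at most $2\gamma$.

Map each leaf outside $v$ to the height of its lowest common ancestor with $v$. The image $\nu'$ of $\nu$ has mass greater than $2t_0(H')\gamma$. Let $j'$ be given by induction for $\nu'$. The ancestor of $v$ at height $j'-1$ has support points both below it and outside it. Hence one of its end leaves, $j$, lies between two support points.

If $\nu(S^c)\le\gamma$, then $S$ contains some $x_0$ below $v$, and $\nu'(S_{x_0}^c)\le\gamma$. Thus $j\in\mathcal L(S)$.

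To obtain the lemma, restrict $\nu$ to the interval of those $j$ for which both tails have mass at least $1/4$. This interval has mass greater than $1/2$. Take $\gamma=1/(4t_0)$. ∎

### C. Proof for Lemma III.2

Suppose $\theta_J$ and $\lambda_J\le1$ are fixed. Here $o(1)$ tends to zero with $\max\{\xi,\theta_{J+1},1/m\}$, uniformly in all other data. Fix $x\in Z_{P^+}(\theta_{J+1})$. Let $a^*$ be $a$ or $a'$ according to a fair coin, and let $f^*=f_{a^*,r}$.

**Step 1: Both gradients are small.** Convexity of $F_X$ and $z\in Z_X(\xi)$ give
$$\langle\nabla F_X(x),\log_xa^*\rangle\le F_X(a^*)-F_X(x)\le2\xi r+\xi\rho(x,z)\le6\xi f^*(x).\tag{7}$$
Hence $\langle\nabla F_X(x),\nabla f^*(x)\rangle\ge-6\xi$. By Lemma II.1(b), $\mathbb E|\nabla F_X(x)-\nabla F_P(x)|\le10m^{-1/2}$. Therefore
$$\langle\nabla F_P(x),\nabla F_{P'}(x)\rangle\ge-o(1).$$
The sum of these two gradients has norm at most $2\theta_{J+1}$, so each is $o(1)$. It follows that $x\in Z_P(\theta_J)$ and $\mathbb E|\nabla F_X(x)|=o(1)$. Lemma II.1(a), applied to $P'$, gives $\rho(x,z)\le15r$.

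**Step 2: The new gradients are almost orthogonal to the old ones.** Apply (2) to $X$ at $x$, with $y=a^*$ and with $y=z$. Both right-hand sides have expectation $o(r)$, by (7) and the inequality $F_X(z)-F_X(x)\le\xi\rho(x,z)$.

Since $\rho_X(a^*,z)\le2\xi r$, we obtain $\mathbb E|\log_xa^*-\log_xz|_{X,x}=o(r)$. Lemma II.1(b) then gives
$$\mathbb E|\log_xa^*-\log_xz|_{P,x}=o(r).$$
We also have $\mathbb E[\log_xa^*/f^*(x)]=-\nabla F_{P'}(x)=o(1)$ and $r\le f^*(x)\le19r$. Thus $|\log_xz|_{P,x}=o(r)$, and consequently $\mathbb E|\nabla f^*(x)|_{P,x}=o(1)$.

**Step 3: A new direction.** One of $a,a'$ is at distance at least $r/4$ from $x$. So $|\nabla f^*(x)|\ge1/5$ with probability at least $1/2$. By Markov's inequality, with probability at least $1/4$ this holds together with $|\nabla f^*(x)|_{P,x}=o(1)$.

Cover the unit sphere by $C$ sets of angular diameter $\pi/3$. One of them contains the directions of such gradients with probability at least $1/(4C)$. Let $e$ be one of those directions. Then $|e|_{P,x}=o(1)$ and $|e|_{P',x}\ge c$, where $c\in(0,1)$ depends only on $d$.

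Let $V$ be the subspace given by the rank of $P$ at $x$. For $v\in V$ and $u\in\mathbb R$,
$$2|v+ue|_{P^+,x}\ge\max\{\lambda_J|v|-o(1)|u|,\ c|u|-|v|\}\ge\tfrac16c\lambda_J(|v|+|u|),$$
once $o(1)\le c\lambda_J/4$. Hence $e\notin V$, and $V+\mathbb Re$ works with $\lambda_{J+1}=c\lambda_J/12$.

Fix a sufficiently small $\theta_{J+1}$. The conclusion then holds for all small $\xi$ and large $m$, so a single choice of $\xi$ and $m_0$ serves every $J$. ∎

### D. Proof for Lemma III.4

Write $\tau=\tau_k$ and $\sigma=\sigma_k$. In this proof and in Appendix F, $o(1)$ tends to zero with $\tau$, uniformly over instances.

Put $w_0=z_0$. For convex weights $c=(c_0,\dots,c_k)$, let $z_c$ minimize
$$F_P+\frac1{2s}\sum\nolimits_ic_i\rho(w_i,\cdot)^2.$$
By strong convexity, $z_c$ is unique and continuous in $c$. With $v=\sum_ic_i\log_{z_c}w_i$, we have $\nabla F_P(z_c)=v/s$. Since $\log_{z_c}$ is $1$-Lipschitz, $\rho(z_c,z_0)\le s+|v|$. Averaging (2) over the $w_i$ gives
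$$\begin{aligned}0\le\mathbb E_P\Big|\sum\nolimits_ic_if(w_i)-f(z_c)-\langle\nabla f(z_c),v\rangle\Big|&=\sum\nolimits_ic_iF_P(w_i)-F_P(z_c)-|v|^2/s\\&\le\tau(2s+|v|)-|v|^2/s.\end{aligned}$$
Thus $|v|\le2\sqrt\tau s=\sigma s$. It follows that $z_c\in Z_P(\sigma)\cap B(z_0,2s)$ and
$$G(z_c)=\sum\nolimits_ic_iG(w_i)+o(s).$$

For $k=0$, take $\Gamma=\{z_c\}$. Otherwise, the simplex with vertices $G(w_i)$ has diameter at most $2s$ and volume at least $\alpha_ks^k/k!$. It therefore contains a cube of side $2s/C$.

Let $p$ lie in the concentric cube of side $s/C$, and let $c(q)$ denote the barycentric coordinates of $q$. The continuous map $q\mapsto p+q-G(z_{c(q)})$ sends the simplex into itself. Brouwer's theorem gives a point $z_c$ with $G(z_c)=p$.

Let $\Gamma$ contain one such point for each $p$ in a grid of mesh $r_0$ starting at a corner of the smaller cube. Then $|\Gamma|\ge(s/(Cr_0))^k$. Since $G$ is $1$-Lipschitz, a ball of radius $3u$ contains at most $(7u/r_0)^k$ points of $\Gamma$. ∎

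### E. Proof for Lemma III.5

Drop the subscripts $X,T$. Let $Y$ be the compact set of points $z$ in the statement. Successively choose $y_j$ to minimize $b$ on the part of $Y$ outside the open balls of radius $2u_i$ about $y_i$, for $i<j$. Put $u_j=b(y_j)$.

The process ends because $u_j\ge r_0$. The $u_j$ are nondecreasing, and the first ball that contains a given $z$ has $u_i\le b(z)$.

Suppose $i<j$ and $|\pi(y_i)-\pi(y_j)|\le u_j/(8\Lambda)$. Then (3) gives $\rho(y_i,y_j)\le u_i+u_j/8$. By the definition of $b$ and the triangle inequality,
$$u_j\le u_i+\rho(y_i,y_j)+u_j/8\le2u_i+u_j/4.$$
Hence $u_j\le8u_i/3$ and $\rho(y_i,y_j)<2u_i$, a contradiction.

The cubes with centers $\pi(y_i)$ and half-sides $u_i/(16\Lambda)$ are therefore disjoint. They lie in the cube of half-side $4s$ about $\pi(y)$, so $\sum_i(u_i/s)^k\le(64\Lambda)^k$. For $k=0$, the contradiction shows that the list has at most one entry. ∎

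### F. Proof for Lemma III.6

Put $r'=\min\{r,s\}/2$. All seminorms and differentials are taken at $z$.

**Step 1: The old directions persist at $z$.** Put $w_0=z_0$. By multilinearity, some $k$ of the $k+1$ vectors $G(w_i)-G(z)$ have determinant at least $\alpha_ks^k/(k+1)$ in absolute value. Rename the corresponding points $w_1,\dots,w_k$. They satisfy $\rho(z,w_i)\le3s$ and $F_P(w_i)\le F_P(z)+3\tau s$.

Let $v_i=\log_zw_i/(3s)$, so $|v_i|\le1$. By (2),
$$|\det(dG(v_1),\dots,dG(v_k))|\ge\alpha':=\frac{\alpha_k}{2(d+1)3^d}.$$
Hence $V=\operatorname{span}\{v_i\}$ has dimension $k$. On $V$, Cramer's rule gives $|v|\le C|dG(v)|\le C|v|_P$.

By convexity and (2), the points $w_i'=\exp_z(r'v_i)$ satisfy
$$F_P(w_i')\le F_P(z)+\tau r',\qquad\mathbb E_P|f(w_i')-f(z)-r'df(v_i)|=o(r').\tag{8}$$

**Step 2: A thick batch has a further direction.** Let $X$ be good with $b_X(z)>r/2$. Give $\mathbb R^m$ the norm $m^{-1}\|\cdot\|_1$, and consider its subspace $\{(df_i(v))_i:v\in V\}$.

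By Auerbach's lemma and the Hahn–Banach theorem, there are $k$ functionals of norm at most $1$ whose largest absolute value on this subspace is at least $1/d$ times the norm. Rounding their coefficients gives a matrix $T$ such that $\pi=\pi_{X,T}$ satisfies
$$|d\pi(v)|\ge|v|_X/(2d)\qquad(v\in V).$$

Since $b_{X,T}(z)>r/2\ge r_0$, some $y\in A_X$ has $\rho(z,y)>r/2+\Lambda|\pi(z)-\pi(y)|$. Let $e_X$ be the unit vector from $z$ toward $y$, and let $y_u=\exp_z(ue_X)$. Both $y$ and $z$ lie in $A_X$. Thus convexity and (2) give, for $0\le u\le\rho(z,y)$,
$$F_X(y_u)\le F_X(z)+2\sigma u,\qquad\mathbb E_X|f(y_u)-f(z)-u\,df(e_X)|\le4\sigma u.\tag{9}$$
Taking $u=\rho(z,y)$ shows that $|d\pi(e_X)|\le1/\Lambda+4\sigma\le2/\Lambda$. Therefore, for all $v\in V$,
$$|e_X|_X\le|e_X-v|_X+2d\,|d\pi(v)|\le(2d+1)|e_X-v|_X+\xi/2.\tag{10}$$

If $|e_X|_X\le\xi$, then (9) shows that $x=y_{r/2}$ is as required in (i). Assume from now on that (i) fails. Then, with probability at least $1/10$, the vector $e_X$ is defined and $|e_X|_X>\xi$.

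For such $X$, (10) gives $|e_X-v|_X\ge\xi/(6d)$ for all $v\in V$. A vector $v\in V$ minimizing $|e_X-v|_P$ has $|v|_P\le2$, hence $|v|\le C$. As $X$ is good,
$$\min_{v\in V}|e_X-v|_P\ge\frac\xi{6d}-o(1)\ge4\zeta.$$
In particular, $k<d$.

Cover the unit sphere by sets of diameter $\zeta$. This yields an event $\mathcal E$ on which all these $e_X$ lie within $\zeta$ of one of them, say $e$. Its probability is bounded below in terms of $d$ and $\xi$ alone.

By duality in $L^1(P)$, there is a function $\varphi$ with $|\varphi|\le1$ such that $G'=\mathbb E_P[\varphi(f)f]$ satisfies $dG'|_V=0$ and $dG'(e)\ge4\zeta$. Hence $dG'(e_X)\ge3\zeta$ on $\mathcal E$.

**Step 3: The direction passes to the population.** Let $g_f=(1-\sqrt\sigma\varphi(f))(f-f(z))$ and $B=B(z,r')$. By Lemma II.1(b),(c), outside an event of probability at most $10\tau/\sigma=o(1)$,
$$|\mathbb E_X[\varphi(f)\nabla f]-\nabla G'|\le\sigma,\qquad\min_B\mathbb E_Pg_f\le\min_B\mathbb E_Xg_f+\sigma r'.$$
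Some $X\in\mathcal E$ satisfies both. For this batch, (9) gives
$$\mathbb E_Xg_f(y_{r'})\le2\sigma r'-\sqrt\sigma(3\zeta-5\sigma)r'.$$
Thus some $w\in B$ satisfies
$$F_P(w)-F_P(z)-\sqrt\sigma\,\big(G'(w)-G'(z)\big)\le-2\zeta\sqrt\sigma\,r'.$$
Now $|G'(w)-G'(z)|\le r'$ and $F_P(w)-F_P(z)\ge-\sigma r'$. We conclude that
$$F_P(w)\le F_P(z)+\sqrt\sigma\,r',\qquad G'(w)-G'(z)\ge\zeta r'.$$

Consider the matrix of increments of $(G,G')$ from $z$ to $w_1',\dots,w_k',w$, divided by $r'$. Its entries are bounded by $1$. By (8) and $dG'|_V=0$, it is block triangular up to $o(1)$. Its determinant is therefore at least $\alpha'\zeta/2=6^d\alpha_{k+1}$ in absolute value.

Once $\sqrt\sigma\le\tau_{k+1}$, this shows that $(P,z,6r')$ is an instance of type $(J,k+1)$. ∎

### G. Proof for Theorem III.7

We use downward induction on $(J,k)$. Let $t'$ and $\gamma'$ be valid for all later types, with $t'=\gamma'=1$ if there are none. Put
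$$\gamma=\min\Big\{\frac1{8mt_0},\ \frac{\gamma'}{15m}\Big\}.$$

**Step 1: Monotonicity and mass.** Every list in the construction grows with $S$, which gives monotonicity.

The anchors have total weight at most $C(|S|+2)^m$. Each has $|S'|\le C|S|^m$, and so at most $(C|S|^m)^{t_0}$ scales. A ball of radius $3r$ meets at most $(6\Lambda+2)^{2m}$ cells, so $|S^+|\le C|S|^{2m}$. Hence (a) holds with $t=C(t_0+t')$. There are $(d+1)^2$ types, so $t\le C\ell$ and $\gamma\ge1/(C\ell)$.

**Step 2: Definition of $Q$.** Fix an instance and a target $z\in\Gamma$. For a good batch $X$, Lemma II.1(a) gives $b_X(z)\le10\operatorname{size}(P)$. Hence $j_X=\lceil\log_2(b_X(z)/r_0)\rceil$ lies in $\{0,\dots,H\}$.

Let $\nu$ be the law of $j_X$ given that $X$ is good. Take $j$ from Lemma III.1 and put $r=2^jr_0$. With probability at least $1/5$, $X$ is good and $b_X(z)\le r$. With probability at least $1/5$, $X$ is good and $b_X(z)>r/2$. We define $Q_z$ in three cases.

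*Case 1: $j=0$.* Let $Q_z$ be the unit mass at a point of $\mathcal N$ within $r_0$ of $z$.

*Case 2: $j\ge1$ and Lemma III.6(ii) holds.* Let $Q_z$ be given by induction for the instance $(P,z,3\min\{r,s\})$.

*Case 3: otherwise.* Then Lemma III.6(i) holds. Draw $X$ conditioned on the event in (i). Independently, draw $X'$ conditioned on being good with $b_{X'}(z)\le r$.

The pair $(z,x)$ from (i) satisfies (4) for the cell of $z$. So some pair $(a,a')$ has been fixed for that cell. Every probe of $X$ and $X'$ differs by at most $r/\Lambda$ between $a$ and $z$. Hence $\rho_X(a,z)\le\xi r$, and (3) applied to $X'$ gives $\rho(a,z)\le2r$. The triple $(X,a,a')$ thus satisfies the hypotheses of Lemma III.2.

The resulting population $P^+$ has rank $J+1$, so $J<d$. We have $r\le20\operatorname{size}(P)$, and $z$ is within $5\operatorname{size}(P)$ of each old center. Therefore $\operatorname{size}(P^+)\le120\operatorname{size}(P)$. A minimizer $z^+$ of $F_{P^+}$ lies in $B(z,15r)$. Let $Q_z$ be given by induction for the instance $(P^+,z^+,18r)$ of type $(J+1,0)$.

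In every case $Q_z$ is supported within $r_0$ of $Z_P(\theta_J)$. In Case 3 this uses the inclusion in Lemma III.2. Put $Q=|\Gamma|^{-1}\sum_zQ_z$. Neither $S$ nor $y$ has been used.

**Step 3: Each target has an anchor.** Now let $P(S)\ge1-\gamma$ and $\rho(y,z_0)\le s$. Fix $z\in\Gamma$, so that $\rho(y,z)\le3s$. Given that $X$ is good, the probability that $X\notin S^m$ is at most $2m\gamma\le1/(4t_0)$. In particular, some good $X\in S^m$ has $b_X(z)\le r$.

Minimize $b_{X,T}(z)$ over all good $X\in S^m$ and all $T$. If the minimum is at most $s$, use Lemma III.5 for a minimizing pair. Otherwise use the anchor $(y,s)$. Either way we obtain an anchor $(y',u)$ with
$$\rho(y',z)\le3u,\qquad u\le\min\{r,s\},\qquad u\le b_X(z)\ \text{ for all good }X\in S^m.$$
For these batches, $|b_X(y')-b_X(z)|\le3(1+\Lambda)u$. So $b_X(z)$ and $\max\{u,b_X(y')\}$ agree within a factor $4+3\Lambda$, and $j_X\in S'$. Thus $\nu(S')\ge1-1/(4t_0)$, and $j\in\mathcal L(S')$.

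**Step 4: Domination.** One of the three measures attached to this anchor and scale dominates $Q_z$.

- In Case 1 it is the counting measure, since $u=r_0$.
- In Case 2 it is $\mu_{J,k+1}$, by induction.
- In Case 3, the cell of $z$ is included because $z\in B(y',3r)$. Both $X$ and $X'$ lie in $S^m$ except with probability at most $15m\gamma$, so $P^+(S^+)\ge1-\gamma'$. Also $\rho(y',z^+)\le18r$. Induction therefore applies to $\mu_{J+1,0}$.

Assign each target to one such anchor. By Lemma III.4, the fraction of targets assigned to an anchor is at most its weight. Its weighted contribution therefore dominates $|\Gamma|^{-1}\sum Q_z$, where the sum is over its targets. Summing over anchors gives $\mu_{J,k}(S,y,s)\ge Q$. ∎

### H. Proof for Lemma IV.1

Let $W_D$ be the unnormalized measure, including $\bot$, and let $\|W_D\|$ be its mass. For adjacent $D,D'$, a point with $q_D\ge1$ and $q_{D'}\le0$ has $q_D=1$. Hence, for every event $U$,
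$$W_D(U)\le e^{\varepsilon/2}W_{D'}(U)+e^{\varepsilon/2}L.$$
Put $\delta'=e^{\varepsilon/2}\delta/5$. Because of the atom, $e^{\varepsilon/2}L\le\delta'\|W_D\|$. Exchanging $D$ and $D'$ in the display gives $\|W_{D'}\|\le(e^{\varepsilon/2}+\delta')\|W_D\|$. Therefore
$$\frac{W_D(U)}{\|W_D\|}\le e^\varepsilon\frac{W_{D'}(U)}{\|W_{D'}\|}+(1+e^{\varepsilon/2})\delta',$$
and the last term is at most $\delta$. Under the final hypothesis $\|W_D\|\ge5L/(\delta\beta)$, which bounds the probability of $\bot$. ∎

### I. Proof for Theorem V.1

The bound on $K$ follows from (5) and Theorem III.7.

**Step 1: Privacy.** Suppose $D,D'$ differ at index $i$. If $\mu_{D,I}(z)<w$, then $\mu_{D',I\setminus\{i\}}(z)<w$ by monotonicity. Thus $p_D$ has sensitivity one. So do $v_D$ and $u_D$, and hence $a_D$ and $q_D$.

If $q_D(z,w)\ge1$, then $w\le\mu_{D,\{1,\dots,N\}}(z)$. This set has measure at most $L$, so Lemma IV.1 applies.

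**Step 2: Probability of $\bot$.** Let $\operatorname{diam}D\le R$, and lift $D$ to the cover. Let $h$ be the least diameter of a set of $N-K$ records, and call such a set the *core*. Obtain $E$ from $D$ by replacing the other records with a core record.

We choose $n$ disjoint groups of at most $d+1$ core records, one after another. Let $\eta_j$ be the mean of the core records not used before step $j$. Their logarithms at $\eta_j$ sum to zero. By Carathéodory's theorem, some convex combination of at most $d+1$ of these logarithms is zero. The corresponding records form group $j$.

Round the weights to convex weights in $N^{-2}\mathbb Z$, with total error at most $2(d+1)/N^2\le1/N$. Let $a_j$ be the resulting weighted mean. By (1), $\eta_j$ is within $h$ of every core record, and
$$\rho(a_j,\eta_j)\le h/N,\qquad\rho(\eta_j,\eta(E))\le2Kh/N.$$

Let $P$ be the law of $f_{a_j,r_0}$ for uniform $j\le n$, and let $z_0$ minimize $F_P$. By Lemma II.1(a),
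$$Z_P(1/2)\subset B\big(\eta(E),\,5\max\{3Kh/N,r_0\}\big).$$
Thus $(P,z_0,6R)$ is an instance of type $(0,0)$, and every lifted record is within $6R$ of $z_0$. Let $Q$ be the projection to $\mathcal M$ of the measure given by Theorem III.7.

If $I$ omits fewer than $q_0$ records, it contains all but at most $\gamma n$ of the groups. Then $P(S_{I,i})\ge1-\gamma$ for any $i\in I$, and so $\mu_{D,I}\ge Q$. Hence $p_D(z,w)\ge q_0$ whenever $0<w\le Q(z)$.

Every $z$ in the support of $Q$ satisfies (6), so $v_D(z,h)\le K$. Also $u_D(h)\ge K$, by the choice of $h$. Therefore $a_D(z)\le K$. We conclude that $q_D\ge q_0$ on a set of measure $1$, and Lemma IV.1 bounds the probability of $\bot$.

**Step 3: Accuracy.** Any output $z$ has $a_D(z)<K+q_0\le3K/2$. So there are $h$ and $E$ satisfying (6), such that $u_D(h)>K/2$ and $E$ differs from $D$ in at most $2K$ records.

Let $\rho_1\ge\dots\ge\rho_N$ be the distances of the records from $\eta(D)$, and write $\Delta=\Delta_K(D)$. Deleting the $K/2$ farthest records leaves diameter at least $h$. Hence $h\le2\rho_{K/2}$, and $Kh/N\le4\Delta$.

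Some unchanged record is within $\rho_K$ of $\eta(D)$. A changed record $x_i$ therefore moves by at most $\rho(x_i,\eta(D))+\rho_K+h$. Lift $D$ and $E$ around that unchanged record. Apply (1) at $\eta(D)$, using that the logarithm is $1$-Lipschitz:
$$\rho(\eta(D),\eta(E))\le\Delta_{2K}(D)+\frac{2K(\rho_K+h)}N\le12\Delta.$$
Together with (6), this gives $\rho(z,\eta(D))\le72\Delta+6r_0$. ∎

### J. Proof for Theorem V.2

Rescale so that $\kappa=1$.

**Step 1: A random step moves away from any fixed point.** Let $x,z$ lie in the hyperbolic plane, and let $x'$ be uniform on the circle of radius $s$ about $x$. Let $\psi$ be the angle at $x$ between $x'$ and a ray through $z$. The Busemann function of that ray is $1$-Lipschitz, so
$$\rho(z,x')-\rho(z,x)\ge\ln(\cosh s-\sinh s\cos\psi).$$
As $s\to\infty$, the function $(\cosh s-\sinh s\cos\psi)^{-1/2}$ tends to zero for $\psi\ne0$. Its square is a Poisson kernel and has mean $1$. By uniform integrability, its mean tends to zero. Fix an absolute constant $s$ such that
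$$\mathbb E\,e^{-\rho(z,x')/2}\le\tfrac1{21}e^{-\rho(z,x)/2}.\tag{11}$$

Surface groups are residually finite, so there is a closed hyperbolic surface $\Sigma$ with injectivity radius at least $10(A+s)$. For $d>2$, take its product with a flat torus of injectivity radius at least $4R$. We place the data in one slice and project the output to $\Sigma$, so it suffices to treat $\Sigma$.

Consider the walk on $\Sigma$ that starts from normalized area measure and takes steps of length $s$ in independent uniform directions. It is stationary and reversible, because the geodesic flow and the reversal of direction both preserve Liouville measure.

**Step 2: Proof of (a).** Put $H=\lfloor R/s\rfloor$. Given $j_1,\dots,j_N\in\{0,\dots,H\}$, draw a walk $\omega_0,\dots,\omega_H$. Run the mechanism on $(\omega_{j_1},\dots,\omega_{j_N})$, which has diameter at most $R$. From its output $z$, return an index $j$ minimizing $\rho(z,\omega_j)$, or $0$ if it returns no point. This algorithm is $(\varepsilon,\delta)$-DP for each fixed walk, and hence also after averaging over the walk.

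Let $j_+=\max_ij_i$. Condition on $\omega_0,\dots,\omega_{j_+}$ and on an output $z$ with error at most $A$. The later steps are still independent and uniform. They lie, together with $z$, in the ball of radius $2A$ about $\omega_{j_+}$. That ball is isometric to a ball in the hyperbolic plane. By (11) and Markov's inequality,
$$\Pr\big[\rho(z,\omega_j)\le\rho(z,\omega_{j_+})\text{ for some }j>j_+\big]\le\sum_{i\ge1}21^{-i}=\frac1{20}.$$
By reversibility, the same bound holds below $\min_ij_i$.

The algorithm thus solves the interior point problem with probability at least $0.8$ on every input. The theorem of [13] stated in Section II gives $N=\Omega(\log^*H)$. Since $s$ is an absolute constant and $N\ge1$, part (a) follows.

**Step 3: Proof of (b).** Suppose $Ns\le R$, and let $\mathcal K$ be the kernel applied to the mean. Let $(x,x')$ be one step of the walk. The dataset $(x,\dots,x)$ has mean $x$. Replace one record by the point at distance $Ns$ along the geodesic through $x'$. The new dataset has diameter at most $R$ and mean $x'$. Hence
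$$\mathcal K(x',U)\le e^\varepsilon\mathcal K(x,U)+\delta,\qquad U=\big\{z:\rho(z,x')\le\min\{A,\rho(z,x)\}\big\}.$$
Average over $(x,x')$. By (11), $\mathbb E\,\mathcal K(x,U)\le1/21$. By accuracy, reversibility and (11), $\mathbb E\,\mathcal K(x',U)\ge0.9-1/21$.

Since $0.9-1/21>e/21+1/2$, this is a contradiction. Therefore $N>R/s$. ∎
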